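\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\begin{document}

\begin{frontmatter}
\title{Structure Preserving H-infinity Control at All Bandwidths: An Iterated Logarithm Law for Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For plants $(sI-A)^{-1}B$ with $A$ symmetric negative definite, a structure preserving PI controller is known to minimize the H-infinity control effort, provided that the required disturbance rejection is weak enough. This paper treats every level of rejection. If $A$ is diagonal and $B$ has full row rank and condition number $\kappa$, an explicit controller with one filter per node comes within a factor $O(\log\kappa)$ of the centralized optimum. If neighbouring nodes exchange $m$ further scalar signals, the factor drops to the $(m+1)$-fold iterated logarithm of $\kappa$. Iterated logarithms are unavoidable. For a chain of $n$ buffers at rejection level $1/n$, the best finite-dimensional linear time-invariant controller with $m$ signals per link loses a factor equal to the $(m+1)$-fold logarithm of $n$, up to absolute constants. The subcontrollers may be all different and of any order. For this chain, $\log^*n-O(1)$ signals per link are therefore necessary and sufficient for a bounded loss.
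\end{abstract}
\end{frontmatter}

\section{Introduction}

A controller for a large network should use only the links of that network, and should send little over each of them. The basic question is how much performance this costs. In a few problems it costs nothing. \cite{LR16} found a decentralized $H_\infty$ optimal state feedback for systems with a symmetric state matrix, and further classes were identified by \cite{BPR19} and \cite{P22}. Integral action was brought in by \cite{RLP17}, who studied the following problem:

\emph{Given $\tau>0$ and $P(s)=(sI-A)^{-1}B$, with $A$ symmetric negative definite, find a stabilizing $K$ to}
\begin{equation}\label{eq:problem}
\begin{aligned}
&\text{minimize}&&\|(I+KP)^{-1}K\|_\infty\\
&\text{subject to}&&\|\tfrac1sP(I+KP)^{-1}\|_\infty\le\tau .
\end{aligned}
\end{equation}

The objective measures control effort, and the constraint prescribes the rejection of input disturbances. They proved that for $\tau\ge\|A^{-2}B\|$ an optimal solution is
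\begin{equation}\label{eq:PI}
K(s)=\frac{\|(A^{-1}B)^\dagger\|}{\tau}\Big(B^TA^{-2}-\frac1sB^TA^{-1}\Big).
\end{equation}
For diagonal $A$, this PI controller has the zero pattern of $B^T$.

In large networks the condition on $\tau$ is severe. For the chain of $n$ buffers in Section~5 it forces $\tau\ge1$, although a centralized controller reaches $\tau=1/n$ with the same order of effort, namely $n$. At $\tau=1/n$, formula \eqref{eq:PI} needs an effort of at least $n^2/2$. Is this a defect of the formula or of decentralization, and how much communication does it take to repair it?

This paper answers both questions. The \emph{loss} of a controller that meets the constraint is its effort divided by the centralized optimum.

Theorem~\ref{thm:main} holds for every $\tau>0$ and every $B$ with full row rank. It determines the centralized optimum up to an absolute constant. For diagonal $A$, it also gives a controller with the same architecture as \eqref{eq:PI} and loss $O(\log\kappa)$, where $\kappa$ is the condition number of $B$. One further signal from each node to its neighbours reduces the loss to $O(\log\log\kappa)$, two reduce it to $O(\log\log\log\kappa)$, and so on.

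Theorem~\ref{thm:chain} shows that this hierarchy is real. On the chain at $\tau=1/n$, it finds the smallest loss for every number of signals per link, up to absolute constants and over all rational controllers. It also shows that Theorem~\ref{thm:main} is sharp for every $m$ within a class of reciprocal controllers, which for $m=0$ consists of all controllers with one filter per node.

Earlier work on near-optimal local control mostly counts the distance over which information is collected. See \cite{BPD02} for spatial decay of optimal controllers and \cite{Shin22} for the linear-quadratic trade-off. Controllers with a fixed number of signals per link were synthesized by \cite{DD03} and \cite{LCD04}, using matrix inequalities that are in general only sufficient. Limitations of local feedback in lattices and strings are given by \cite{Seiler04}, \cite{MB10}, \cite{Bam12}, \cite{Teg17} and \cite{PY18}. Most of them assume identical subcontrollers, and \cite{P24} showed that such limitations can disappear when the subcontrollers differ. The lower bound proved here makes no such assumption.

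Three classical ideas are borrowed. Filters with geometrically spaced poles give a nearly constant phase over a wide band, as in \cite{Bode45} and \cite{Ous00}. The Poisson inequality behind the criterion of \cite{PW34} limits the attenuation of a stable filter, and integrals of this kind are standard in the string stability literature. Communication along a chain is measured by ranks of off-diagonal blocks, as in \cite{DV98} and \cite{RV09}.

Section~2 fixes notation. The controller is constructed in Section~3 and realized on a network in Section~4. Section~5 treats the chain and Section~6 concludes. Two auxiliary lemmas are proved in the appendix.

\section{Notation}

All transfer matrices are real rational. Such a matrix is \emph{stable} if it is proper and has no poles in $\RE s\ge0$, and then $\|F\|_\infty=\sup_{\RE s\ge0}\|F(s)\|$. Here $\|\cdot\|$ is the spectral norm. The pseudo-inverse of $M$ is $M^\dagger$, and $|M|=(M^*M)^{1/2}$. Given $K$, put
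\[
F=(I+KP)^{-1}K,\qquad E=P(I+KP)^{-1}=P-PFP .
\]
Since $P$ is stable, $K$ is stabilizing exactly when $F$ is stable. We call $K$ \emph{feasible} if in addition $\|E/s\|_\infty\le\tau$. The infimum in \eqref{eq:problem} is denoted $\gamma(\tau)$, so the loss of a feasible $K$ is $\|F\|_\infty/\gamma(\tau)$.

For $x\ge1$ let $\lg x=\max(1,\log_2x)$, and let $\lg^{(d)}$ be the $d$-fold iterate of $\lg$. The least $d\ge1$ with $\lg^{(d)}x=1$ is denoted $\log^*x$. Note that $\lg^{(d)}x$ is nonincreasing in $d$, and that $\lg^{(d)}(\beta x)\le\beta\lg^{(d)}x$ for $\beta\ge2$. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

\section{Main result}

Let $B$ have full row rank, let $\sigma=1/\|B^\dagger\|$ be its smallest singular value, and put
\[
\kappa=\frac{\|B\|}{\sigma},\qquad\gamma_0=\|B^\dagger A\|,\qquad\bar\gamma=\gamma_0+\frac1{\sqrt{\sigma\tau}} .
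\]
Replace $s,A,B$ by $s/\omega_0,A/\omega_0,B/\sigma$, where $\omega_0=\sqrt{10^3\sigma/\tau}$. This multiplies both $F$ and $\bar\gamma$ by $\sigma/\omega_0$, leaves $\kappa$ unchanged, and gives $\sigma=1$, $\tau=10^3$. We describe the controller in these units.

Fix an integer $m\ge0$. For $j=1,\dots,m+1$ define
\begin{equation}\label{eq:filters}
\begin{aligned}
N_j&=\lceil\lg^{(m+2-j)}\kappa\rceil+j+2,\qquad\Omega_j=4^{N_j},\\
\psi_j(s)&=s+\frac s{s+1}+\frac1{N_j}\sum_{l=1}^{N_j}\frac{4^ls}{s+4^l},\\
w_j(s)&=\lambda_j(s)-\lambda_{j-1}(s).
\end{aligned}
\end{equation}
Here $\lambda_0=0$, $\lambda_{m+1}=1$, and $\lambda_j=3z_j^2-2z_j^3$ with $z_j=\Omega_j/(s+\Omega_j)$ for $1\le j\le m$. Thus $\sum_jw_j=1$, and $w_j$ selects the frequencies between $\Omega_{j-1}$ and $\Omega_j$. Put $M=sI-A$, $\Delta=BB^T$ and
\[
V_1=\tfrac1{36}\psi_1(\psi_1I-A),\qquad V_j=N_j^2\big((\psi_j+1)I-A\big)^2
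\]
for $j\ge2$. The control law $u=Ke$ is defined by
\begin{equation}\label{eq:law}
\left\{
\begin{aligned}
V_jy_j&=w_jMe-\Delta q_j,\qquad q_j=y_j-w_jy,\\
u&=B^Ty,\qquad y=y_1+\dots+y_{m+1}.
\end{aligned}\right.
\end{equation}

\begin{thm}\label{thm:main}
Let $A$ be symmetric negative definite, let $B$ have full row rank, and let $\tau>0$. Then $\gamma(\tau)\ge\bar\gamma/4$. For every $m\ge0$, the controller \eqref{eq:law} is feasible and satisfies
\[
\|(I+KP)^{-1}K\|_\infty\le C\,\bar\gamma\,\lg^{(m+1)}\kappa .
\]
In particular, $\bar\gamma/4\le\gamma(\tau)\le C\bar\gamma$.
\end{thm}

\begin{pf}
\emph{Lower bound.} Let $K$ be feasible and $\gamma=\|F\|_\infty$. Since $E(0)=0$ and $P(0)$ has full row rank, $P(0)F(0)=I$. The smallest singular value of $P(0)$ is $1/\gamma_0$, so $\gamma\ge\gamma_0$.

For real $x>0$, the smallest singular value of $P(x)$ is at most $\sigma/x$. By continuity it equals $1/(2\gamma)$ for some $x\in(0,2\gamma\sigma]$. Testing $E=P-PFP$ on the corresponding singular vectors gives
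\[
\frac1{2\gamma}-\frac{\gamma}{4\gamma^2}\le\|E(x)\|\le\tau x\le2\gamma\sigma\tau .
\]
Hence $\gamma\ge(8\sigma\tau)^{-1/2}$, and $\bar\gamma\le(1+\sqrt8)\gamma\le4\gamma$.

\emph{The closed loop.} From now on $\sigma=1$ and $\tau=10^3$, so $I\preceq\Delta\preceq\kappa^2I$. The equations \eqref{eq:law} are well posed, because $V_j^{-1}$ and $V_j^{-1}M$ are strictly proper. With $e=r-Pu$ we have $Me=Mr-\Delta y$, so they become $(V_j+\Delta)y_j=w_jMr$. Therefore $F=\sum_jw_jF_j$, where
\begin{align*}
F_j&=B^T(V_j+\Delta)^{-1}M,\\
E_j&:=P-PF_jP=M^{-1}V_j(V_j+\Delta)^{-1}B .
\end{align*}

Let $s\ne0$ lie in the closed first quadrant. Then so does $\psi_j(s)$, and $\RE\psi_j(s)>0$. Put $\vartheta=\arg\psi_1$ if $j=1$, and $\vartheta=\arg(\psi_j+1)\le\arg\psi_j$ otherwise. The matrix $V_j$ is normal, and its eigenvalues have arguments in $[0,2\vartheta]$. With $R_j=(|V_j|+\Delta)^{1/2}$, the Hermitian part of $e^{-\ii\vartheta}(V_j+\Delta)$ therefore dominates $R_j^2\cos\vartheta$. So $V_j+\Delta$ is invertible, and
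\begin{equation}\label{eq:sector}
\mu_j:=\|R_j(V_j+\Delta)^{-1}R_j\|\le1/\cos\vartheta .
\end{equation}
It is also invertible at $s=0$ and, by conjugation, in the fourth quadrant. Hence each $F_j$ is stable and $K$ is stabilizing.

\emph{Resonance peaks.} Let $s=\ii\omega$ with $\omega>0$. Put $t_j=\max(1,\omega/\Omega_j)$ for $j\le m$, and $t_{m+1}=1$. We claim that
\begin{equation}\label{eq:mu}
\mu_j\le8N_jt_j,\qquad\mu_1\le8\max(1,\omega).
\end{equation}
For $\omega\ge1$ this follows from \eqref{eq:sector} and Lemma~\ref{lem:filters}(a), except when $j=m+1$ and $\omega>\Omega_{m+1}\ge9\kappa$. In that case $|V_j|\succeq\omega^2I/36\succeq2\Delta$. A Neumann series then gives $\||V_j|^{1/2}(V_j+\Delta)^{-1}|V_j|^{1/2}\|\le2$, so $\mu_j\le3$.

For $\omega\le1$ we have $|\psi_j|\le3$. If $j\ge2$, then \eqref{eq:sector} gives $\mu_j\le4$. If $j=1$, write $V_1=V'+\psi_1^2I/36$ with $V'=-\psi_1A/36$. The second term has norm at most $1/4$. Since $\Delta\succeq I$, the Hermitian part of $e^{-\ii\pi/4}(V_1+\Delta)$ dominates
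\[
\tfrac1{\sqrt2}(|V'|+\Delta)-\tfrac14I\succeq\tfrac13\big(|V'|+\Delta+\tfrac14I\big)\succeq\tfrac13R_1^2 .
\]
Thus $\mu_1\le3$, and \eqref{eq:mu} is proved.

\emph{The estimates.} Since $\|R_j^{-1}B\|\le1$,
\[
\|F_j\|\le\mu_j\|R_j^{-1}M\|,\qquad\|E_j\|\le\mu_j\|M^{-1}V_jR_j^{-1}\| .
\]
For every eigenvalue $\alpha$ of $-A$, Lemma~\ref{lem:filters}(a) gives
\[
|\ii\omega+\alpha|\le|\psi_j+\alpha|\le4|\ii\omega+\alpha| .
\]
Let $j\ge2$. Using $R_j^2\succeq|V_j|$ we get
\begin{align*}
\|R_j^{-1}M\|&\le\||V_j|^{-1/2}M\|\le1/N_j,\\
\|M^{-1}V_jR_j^{-1}\|&\le\|M^{-1}|V_j|^{1/2}\|\le5N_j\max(1,1/\omega).
\end{align*}
Let $j=1$. Since $R_1^2\succeq\omega^2I/36$ and $R_1^2\succeq\Delta$,
\[
\|R_1^{-1}M\|\le\omega\|R_1^{-1}\|+\|\Delta^{-1/2}A\|\le6+\gamma_0 .
\]
Moreover, $\|M^{-1}V_1R_1^{-1}\|$ is at most $\|M^{-1}V_1\|\le\omega/3$, and at most $\|M^{-1}|V_1|^{1/2}\|\le1$. Hence $\|E_1\|\le8\omega$.

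Together with \eqref{eq:mu}, this verifies the hypotheses of Lemma~\ref{lem:filters}(b) with $h=8N_1(6+\gamma_0)$. So $K$ is feasible and
\[
\|F\|_\infty\le24N_1(6+\gamma_0)+168 .
\]
The bound follows, since $N_1\le5\lg^{(m+1)}\kappa$ and $\bar\gamma=\gamma_0+10^{-3/2}$. Taking $m=\log^*\kappa-1$ gives the last statement.
\end{pf}

\section{Control on Networks}

Suppose that $A=\operatorname{diag}(a_i)$ with $a_i<0$, and call two nodes neighbours if some input acts on both. The main case is the network of \cite{RLP17},
\[
\dot x_i=a_ix_i+b_iu_i+\sum_{(i,l)\in\mathcal E}u_{il},\qquad u_{il}=-u_{li} .
\]
Its input matrix has full row rank when every connected component contains a node with $b_i\ne0$.

For $m=0$ we have $q_1=0$. In the units of Section~3, the law \eqref{eq:law} is then $K=B^TD$ with $D$ diagonal and
\[
D_{ii}(s)=\frac{36(s-a_i)}{\psi_1(s)\big(\psi_1(s)-a_i\big)} .
\]
As in \eqref{eq:PI}, each node filters its own error, and the flow along an edge is the difference of two filter outputs. The filter is an integrator with a small phase lead, spread over a wide band.

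For $m\ge1$, the matrices $V_j$ and $M$ are still diagonal. Node $i$ needs only $e_i$ and the $i$th entries of $\Delta q_1,\dots,\Delta q_{m+1}$. Since $\sum_jq_j=0$, it is enough that each node sends its entries of $q_1,\dots,q_m$ to its neighbours. In closed loop, a signal added to the $j$th equation of \eqref{eq:law} reaches $y_j$ through the stable matrix $(V_j+\Delta)^{-1}$, so this implementation is internally stable. To design its filters, a node needs only $a_i$ and the numbers $\sigma,\kappa,\tau,m$.

\begin{cor}\label{cor:net}
Let $A$ be diagonal and negative definite, let $B$ have full row rank, and let $\tau>0$. There is a feasible controller with the zero pattern of $B^T$ and loss at most $C\lg\kappa$. If each node also sends $m$ scalar signals to its neighbours, a loss of at most $C\lg^{(m+1)}\kappa$ is achievable. With $m=\log^*\kappa-1$, the loss is at most $C$.
\end{cor}

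For a graph with $n$ nodes and $b_i\in\{0,1\}$, we have $n^{-2}I\preceq BB^T\preceq(n+1)I$. The corollary then holds with $n$ in place of $\kappa$.

\section{A Chain of Buffers}

Consider $n$ buffers in a row,
\begin{equation}\label{eq:chain}
\dot x_i=-x_i+u_i-u_{i+1},\quad i=1,\dots,n,\quad u_{n+1}=0,
\end{equation}
and take $\tau=1/n$. Here $A=-I$, $1\le\|B\|\le2$, and $B^{-1}$ is the upper triangular matrix of ones. Thus $n/2\le\|B^{-1}\|\le n$, and $\kappa$ is of order $n$. Every feasible controller has $\|F\|_\infty\ge\gamma_0\ge n/2$, and Theorem~\ref{thm:main} gives $\gamma(\tau)\le Cn$. In contrast, the PI controller \eqref{eq:PI} has $\|F\|_\infty\ge\|K(\infty)\|\ge n^2/2$.

Let $\Pi_{\le a}$ be the projection on the first $a$ coordinates, and $\Pi_{>a}=I-\Pi_{\le a}$. The rank of $[\Pi_{\le a},K]=\Pi_{\le a}K-K\Pi_{\le a}$, over the rational functions, is the sum of the ranks of the two off-diagonal blocks of $K$. Define two classes of controllers:
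\begin{itemize}
\item $\mathcal K_m$ consists of all $K$ with $\rank[\Pi_{\le a},K]\le m$ for every $a$.
\item $\mathcal R_m$, the \emph{reciprocal} class, consists of all $K=B^TD$ with $D=D^T$ and $\rank[\Pi_{\le a},D]\le2m$ for every $a$.
\end{itemize}
Suppose that node $i$ measures $e_i$ and sets $u_i$, and that at most $m$ scalar signals cross each link, counting both directions. Then each off-diagonal block of $K$ factors through the signals sent in one direction, so $K\in\mathcal K_m$. Every controller with the zero pattern of $B^T$ lies in $\mathcal K_1$. The class $\mathcal R_0$ consists of all controllers $B^TD$ with one arbitrary filter per node.

\begin{thm}\label{thm:chain}
Consider \eqref{eq:chain} with $\tau=1/n$. Let $m\ge0$, and let $\mathcal C$ be either $\mathcal K_m$ or $\mathcal R_m$. Then
\[
c\,\lg^{(m+1)}n\le\inf_{K\in\mathcal C\text{ feasible}}\frac{\|F\|_\infty}{\gamma(\tau)}\le C\,\lg^{(m+1)}n .
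\]
For $\mathcal K_m$, the upper bound is achieved by sending $m$ signals in one direction over each link. For $\mathcal R_m$, it is achieved by \eqref{eq:law}.
\end{thm}

\begin{pf}
Since $\gamma(\tau)$ is of order $n$, it is enough to estimate $\|F\|_\infty/n$.

\emph{Step 1: Upper bounds.} When $A=-I$, the map $D$ from $e$ to $y$ in \eqref{eq:law} is a function of $\Delta$, and hence symmetric. Each off-diagonal block of $D$ factors through $m$ signals. So the controller lies in $\mathcal R_m$, and Theorem~\ref{thm:main} gives the upper bound for this class.

For $\mathcal K_m$, replace $B$ by $\hat B=10^3nB$. This divides $F$ by $10^3n$ and changes $\tau$ to $10^3$. Build the filters \eqref{eq:filters} with $2000n\ge\|\hat B\|$ in place of $\kappa$. Put $p_1=\psi_1$ and $p_j=N_j(\psi_j+1)$ for $j\ge2$, and use the law
\[
p_jy_j=w_j(s+1)e-\hat Bq_j,\quad q_j=y_j-w_ju,\quad u=\sum_jy_j .
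\]
Again $\sum_jq_j=0$, so node $i$ needs only $m$ signals from node $i+1$. As before, $F=\sum_jw_jF_j$, now with
\[
F_j=(s+1)(p_jI+\hat B)^{-1},\quad E_j=\frac{p_j}{s+1}(p_jI+\hat B)^{-1}\hat B .
\]
These are stable, because $\RE p_j\ge0$ for $\RE s\ge0$, and the only eigenvalue of $\hat B$ is positive.

On the imaginary axis, let $\mu_j=\|p_j(p_jI+\hat B)^{-1}\|$. Since $\hat B+\hat B^T\succeq0$, we have $\mu_j\le|p_j|/\RE p_j$. Also, $\mu_j\le2$ for $\omega>\Omega_{m+1}$. For $\omega\le1$ we have $\mu_j\le4$ if $j\ge2$, while $\mu_1\le1$ and $\|F_1\|\le1$ because $\|\hat B^{-1}\|\le10^{-3}$. Hence \eqref{eq:mu} holds here too. Now
\[
\|F_j\|=\frac{|\ii\omega+1|}{|p_j|}\,\mu_j,\qquad\|E_j\|\le\frac{|p_j|}{|\ii\omega+1|}(1+\mu_j).
\]
We have $\omega\le|p_1|\le3\omega$, and $N_j\le|p_j|/|\ii\omega+1|\le4N_j$ for $j\ge2$. So Lemma~\ref{lem:filters}(b) applies with $h=12N_1$. In the original units, $\|F\|_\infty\le Cn\lg^{(m+1)}n$.

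\emph{Step 2: A contraction with low rank corners.} Let $K\in\mathcal C$ be feasible, and put $g=\max(1,\|F\|_\infty/n)$. Since $g\le2\|F\|_\infty/n$, it remains to prove that $\lg^{(m+1)}n\le Cg$. Define
\begin{align*}
H&=\frac{F^T-F}{2gn},&U&=I&&\text{if }\mathcal C=\mathcal K_m,\\
H&=\frac{B^{-T}F}{gn^2},&U&=nB&&\text{if }\mathcal C=\mathcal R_m,
\end{align*}
and let $W=HU$. In the second case, the matrix
\[
B^{-T}F=D\big(I+\Delta D/(s+1)\big)^{-1}
\]
is symmetric, so $W=F^T/(gn)$. In both cases $H^T=\pm H$, the matrices $H$ and $W$ are stable with norm at most one, and
\[
W-W^T=(F^T-F)/(gn).
\]

For $\Pi=\Pi_{\le a}$, the product rule for commutators gives
\[
[\Pi,F]=(I+KP)^{-1}[\Pi,K](I+PK)^{-1}-F[\Pi,P]F .
\]
Since $[\Pi,B]$ has rank at most one, $\rank[\Pi,F]\le m+1$ when $K\in\mathcal K_m$. When $K\in\mathcal R_m$, apply the same identity to $D$ and $\Delta/(s+1)$ in place of $K$ and $P$. It gives $\rank[\Pi,H]\le2m+2$, and the two off-diagonal blocks of $H$ have equal rank. In both cases, therefore,
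\begin{equation}\label{eq:rank}
\rank\Pi_{>a}H(s)\Pi_{\le a}\le m+1\quad\text{for all }a\text{ and }\RE s\ge0 .
\end{equation}

For $a<b$, let $\pi_k(a,b,s)\in[0,1]$ be the product of the $k$ largest singular values of $\Pi_{>b}H(s)\Pi_{\le a}$. It measures how well $k$ independent signals are transmitted across the interval $(a,b]$. Since $H^T=\pm H$, the block $\Pi_{\le a}H(s)\Pi_{>b}$ gives the same number. By \eqref{eq:rank}, $\pi_{m+2}$ vanishes identically. We shall show that if $n$ is too large compared with $g$, then $\pi_1,\pi_2,\dots,\pi_{m+2}$ must each be nonzero somewhere.

\emph{Step 3: The constraint forces a jump at the diagonal.} Let $\RE s\ge0$ and $\rho=|s+1|$. Then $\|E(s)\|\le\rho/n$, and
\[
F=(s+1)B^{-1}-(s+1)^2B^{-1}EB^{-1} .
\]
Hence $\|F(s)\|\le2n\rho^3$, which gives
\begin{equation}\label{eq:low}
\|H(s)\|\le2\rho^3/g .
\end{equation}
The rows and columns of $B^{-1}$ have norm at most $\sqrt n$. Rows $i$ and $j$ differ by a vector of norm $\sqrt{|i-j|}$, and so do columns $i$ and $j$. The $(i,j)$ and $(j,i)$ entries of $B^{-1}EB^{-1}$ therefore differ by at most $2\rho\sqrt{|i-j|/n}$. For $i>j$ we obtain
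\[
(W-W^T)_{ij}=\frac{s+1}{gn}(1+\delta_{ij}),\qquad|\delta_{ij}|\le2\rho^2\sqrt{\frac{i-j}n} .
\]

Assume that $n\ge96\rho^4$, and put
\[
L=\Big\lfloor\frac n{48\rho^4}\Big\rfloor\ge\frac n{96\rho^4},\qquad\theta=\frac{L\rho}{4gn}\le\frac13 .
\]
Note that $L\ge2$. A \emph{cell} is an interval of $L$ consecutive nodes. To each cell attach the vector $\chi$ with entries $\sqrt{2/L}\sin(\pi l/L)$, $l=0,\dots,L-1$, on the cell, and zero elsewhere. It is a nonnegative unit vector, and its entries sum to at least $\sqrt{L/2}$. The vector $B\chi$ is supported in the same cell and has norm at most $\pi/L$. So $U\chi$ is supported in the cell, and $\|U\chi\|\le4n/L$.

Let $\chi$ and $\chi'$ belong to the first and third of three consecutive cells. On these cells $|\delta_{ij}|\le1/2$, so $|\chi'^T(W-W^T)\chi|\ge\theta$. Hence
\begin{equation}\label{eq:jump}
|\chi'^TW\chi|+|\chi^TW\chi'|\ge\theta .
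\end{equation}

\emph{Step 4: Slow decay forces a new channel.} For $k\ge1$ put
\[
\varepsilon_k(a,b)=\frac{b-a}{140kgn} .
\]
We prove the following claim. \emph{Let $\RE s\ge0$, $\rho=|s+1|$ and $\varepsilon=\varepsilon_k(a,b)$. Suppose that
\begin{equation}\label{eq:hyp}
n\ge96\rho^4,\qquad\varepsilon\rho\ge1,\qquad\pi_k(a,b,s)\ge e^{-\varepsilon\rho} .
\end{equation}
Then there are $a'<b'$ with}
\begin{equation}\label{eq:concl}
\pi_{k+1}(a',b',s)\ge e^{-\rho},\qquad\varepsilon_{k+1}(a',b')\ge\rho^{-7} .
\end{equation}

Write $\pi_k=\pi_k(a,b,s)$. Let the columns of $Y$ be $k$ leading right singular vectors of $\Pi_{>b}H\Pi_{\le a}$. They are orthonormal and supported in $[1,a]$. Choose $\tilde Y$ in the same way for $\Pi_{\le a}H\Pi_{>b}$. For $a\le l\le b$ put
\[
f(l)=\det(Y^*H^*\Pi_{>l}HY),\quad\tilde f(l)=\det(\tilde Y^*H^*\Pi_{\le l}H\tilde Y).
\]
Both functions take values in $[\pi_k^2,1]$. The first is nonincreasing and the second is nondecreasing.

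Let $J=\lceil4k/\theta\rceil$. A \emph{window} consists of $J+2$ consecutive cells, and has length at most $5kL/\theta=20kgn/\rho$. So $(a,b]$ contains $\nu=\lfloor7\varepsilon\rho\rfloor\ge6\varepsilon\rho$ consecutive windows. Since $\pi_k^{-4}\le e^{4\varepsilon\rho}<2^\nu$, one of them, say $(l,l']$, satisfies
\[
f(l)\le2f(l'),\qquad\tilde f(l')\le2\tilde f(l).
\]
Let $\chi_1,\dots,\chi_{J+2}$ be the vectors of its cells. By \eqref{eq:jump}, one of the sums $\sum_{j=1}^J|\chi_{j+2}^TW\chi_j|$ and $\sum_{j=1}^J|\chi_j^TW\chi_{j+2}|$ is at least $J\theta/2$. Assume that it is the first. The other case is the mirror image, with the nodes in reverse order and $\tilde Y$ in place of $Y$.

Put $Z=HY$ and $G=Z^*\Pi_{>l'}Z\succ0$. Let $\Pi^j$ project on cell $j$, let $\Pi^{\ge j}$ project on cell $j$ and all later nodes, and put $\eta_j=\|\Pi^jZG^{-1/2}\|$. With $X=\sum_jG^{-1/2}Z^*\Pi^jZG^{-1/2}\succeq0$,
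\[
\sum_j\eta_j^2\le\tr X\le\det(I+X)-1=\frac{f(l)}{f(l')}-1\le1 .
\]
For $j\le J$ define
\[
d_j=\min_{\xi\in\mathbb C^k}\|\Pi^{\ge j+2}(W\chi_j-Z\xi)\| ,
\]
and let $\xi_j$ be a minimizer. Let $\Gamma$ be the orthogonal projection on the range of $\Pi_{>l'}Z$, which has dimension $k$. Then
\[
\|G^{1/2}\xi_j\|=\|\Gamma Z\xi_j\|\le\|\Gamma W\chi_j\|+d_j ,
\]
and so
\begin{align*}
|\chi_{j+2}^TW\chi_j|&\le d_j+\eta_{j+2}\|G^{1/2}\xi_j\|\\
&\le2d_j+\eta_{j+2}\|\Gamma W\chi_j\| .
\end{align*}
The $\chi_j$ are orthonormal and $\Gamma W$ is a contraction of rank at most $k$. Thus $\sum_j\|\Gamma W\chi_j\|^2\le k$, and the Cauchy--Schwarz inequality gives
\[
\frac{J\theta}2\le2\sum_{j=1}^Jd_j+\sqrt k\le2\sum_{j=1}^Jd_j+\frac{J\theta}4 .
\]
Hence $d_j\ge\theta/8$ for some $j$.

Let $(a',b']$ be cell $j+1$, and append the column $U\chi_j/\|U\chi_j\|$ to $Y$. The enlarged matrix has orthonormal columns supported in $[1,a']$. Its image under $\Pi_{>b'}H$ has Gram determinant $f(b')d_j^2/\|U\chi_j\|^2$. Therefore
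\[
\pi_{k+1}(a',b',s)\ge\pi_k\,\frac{\theta L}{32n}\ge\frac{e^{-\varepsilon\rho}}{128\cdot96^2\,g\rho^7} .
\]
Now $\rho\ge1/\varepsilon\ge140kg$. So the right-hand side is at least $e^{-\rho/140}\rho^{-11}\ge e^{-\rho}$. Also,
\[
\varepsilon_{k+1}(a',b')=\frac L{140(k+1)gn}\ge\frac1{192\rho^5}\ge\rho^{-7} .
\]
This proves the claim.

\emph{Step 5: Stability forces slow decay.} We may assume that $n\ge486$, since $g\ge1$. We construct points $s_k$ with $\RE s_k=2^{-k}$ and $\IM s_k\ge0$, together with intervals $(a_k,b_k]$. Write $\rho_k=|s_k+1|$ and $\varepsilon_k=\varepsilon_k(a_k,b_k)$.

Start with $s_1=1/2$, for which $96\rho_1^4=486$. Let $(a_1,b_1]$ be the middle one of three consecutive cells. By \eqref{eq:jump}, we have $\theta\le8n\,\pi_1(a_1,b_1,s_1)/L$. Hence
\[
\pi_1(a_1,b_1,s_1)\ge c_1/g,\qquad\varepsilon_1\ge c_1/g .
\]
By \eqref{eq:low}, the stable matrix
\[
T(s)=\frac g{2(s+1)^3}\,\Pi_{>b_1}H(s)\Pi_{\le a_1}
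\]
satisfies $\|T\|_\infty\le1$. Moreover, $\|T(s_1)\|\ge c_1/7$, and $\|T(s)\|\le\pi_1(a_1,b_1,s)$ when $|s+1|\ge g$. Apply Lemma~\ref{lem:poisson} with $\varepsilon=\varepsilon_1$ and $\Omega=1/\varepsilon_1\ge140g$. It gives a point $s_2$ where the last two conditions in \eqref{eq:hyp} hold for $k=1$, and
\begin{equation}\label{eq:rho2}
140\le\rho_2\le e^{C_2g} .
\end{equation}
If $n\ge96\rho_2^4$, Step~4 provides $(a_2,b_2]$.

Suppose now that $k\ge2$, that $\rho_k\ge\max(140,2^{k+1})$, and that
\[
\pi_k(a_k,b_k,s_k)\ge e^{-\rho_k},\qquad\varepsilon_k\ge\rho_k^{-7} .
\]
Let $T$ be the $k$th compound matrix of $\Pi_{>b_k}H\Pi_{\le a_k}$. It is stable and $\|T(s)\|=\pi_k(a_k,b_k,s)$. Apply Lemma~\ref{lem:poisson} with $\varepsilon=\varepsilon_k$, $\Phi=\rho_k$ and $\Omega=\rho_k^7$. It gives a point $s_{k+1}$ where the last two conditions in \eqref{eq:hyp} hold, and
\begin{equation}\label{eq:rhok}
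\rho_k^7\le\rho_{k+1}\le2+\rho_k^7\exp(7\rho_k^9)\le\exp(\rho_k^{10}).
\end{equation}
If $n\ge96\rho_{k+1}^4$, Step~4 provides $(a_{k+1},b_{k+1}]$, and the construction continues.

Since $\pi_{m+2}\equiv0$, the construction must stop. That is, $n<96\rho_k^4$ for some $k$ with $2\le k\le m+2$. Put $\zeta_j=\rho_j^{11}$. Then $n\le\zeta_k$, and \eqref{eq:rhok} gives $\lg\zeta_{j+1}\le\zeta_j$ for $2\le j<k$. By \eqref{eq:rho2},
\[
\lg^{(m+1)}n\le\lg^{(k-1)}n\le\lg\zeta_2\le16C_2g ,
\]
and the proof is complete.
\end{pf}

The number $\lg^{(m+1)}n$ stays bounded exactly when $\log^*n-m$ is bounded above. This gives the amount of communication needed to compete with centralized control.

\begin{cor}
For the chains \eqref{eq:chain} with $\tau=1/n$, there are feasible controllers with $m(n)$ scalar signals per link and a loss bounded independently of $n$ if and only if $m(n)\ge\log^*n-O(1)$.
\end{cor}

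\section{Conclusions}

The exact optimality of decentralized PI control does not extend to high bandwidths, but little is lost. For diagonal $A$ and $B$ of full row rank, the worst-case loss with one filter per node is of order exactly $\log\kappa$. Each further signal replaces the guaranteed loss by its logarithm. On a chain, no fixed number of signals gives a bounded loss, however the subcontrollers are chosen.

The constants are large and have not been optimized, and the lower bounds concern linear time-invariant controllers only. One gap remains. Outside the reciprocal class, Theorem~\ref{thm:chain} counts the two directions of a link separately, whereas \eqref{eq:law} uses both. For arbitrary controllers with the zero pattern of $B^T$, the results therefore place the worst-case loss between the orders $\log\log\kappa$ and $\log\kappa$. Its exact order is left open.

\section{Appendix}

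\begin{lem}\label{lem:filters}
Let $\kappa\ge1$, and define the filters by \eqref{eq:filters}. Then $N_1\le5\lg^{(m+1)}\kappa$ and $\Omega_{m+1}\ge9\kappa$. For $s=\ii\omega$ with $\omega>0$, put $t_j=\max(1,\omega/\Omega_j)$ for $j\le m$, and $t_{m+1}=1$.

(a) We have $\RE\psi_j>0$, $\IM\psi_j\ge\omega$ and $|\psi_j|\le3\omega$. For $\omega\ge1$,
\[
|\psi_j|/\RE\psi_j\le8\min(\omega,N_jt_j),
\]
except possibly when $j=m+1$ and $\omega>\Omega_{m+1}$.

(b) Let $F_1,\dots,F_{m+1}$ be stable, and let $E_j=P-PF_jP$. Suppose that, for all $\omega>0$ and $j\ge2$,
\begin{align*}
\|F_1\|&\le ht_1,&\|E_1\|&\le27\omega,\\
\|F_j\|&\le8t_j,&\|E_j\|&\le40N_j^2t_j\max(1,1/\omega).
\end{align*}
Then $F=\sum_jw_jF_j$ and $E=P-PFP$ satisfy $\|F\|_\infty\le3h+168$ and $\|E/s\|_\infty\le10^3$.
\end{lem}

\begin{pf}
By definition, $4\le N_1\le\lg^{(m+1)}\kappa+4$ and $N_{j+1}>N_j$. Also, $2^{N_j}\ge2^{j+2}\lg^{(m+1-j)}\kappa$, where $\lg^{(0)}\kappa=\kappa$. This gives $\Omega_{m+1}\ge64\kappa^2$ and $N_{j+1}\le2^{N_j}$. In particular,
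\begin{equation}\label{eq:growth}
\Omega_{j+1}\ge4\Omega_j,\qquad N_{j+1}^2\le\Omega_j .
\end{equation}

(a) For $\beta>0$, the term $\beta s/(s+\beta)$ lies in the first quadrant, has modulus at most $\omega$, and has real part $\beta\omega^2/(\omega^2+\beta^2)$. This proves the first three statements. For $\omega\ge1$, the term $\beta=1$ gives $\RE\psi_j\ge1/2$. For $1\le\omega\le\Omega_j$, some $\beta=4^l$ with $0\le l\le N_j$ is within a factor two of $\omega$, so $\RE\psi_j\ge2\omega/(5N_j)$. For $\omega>\Omega_j$, the term $\beta=\Omega_j$ gives $\RE\psi_j\ge\Omega_j/(2N_j)$. The bound follows.

(b) For $1\le j\le m$ we have
\[
\lambda_j=z_j^2\big(1+2(1-z_j)\big),\qquad1-\lambda_j=(1-z_j)^2(1+2z_j).
\]
Hence $|\lambda_j|\le3/t_j^2$ and $|1-\lambda_j|\le3\omega^2/\Omega_j^2$. Both bounds also hold for $j=m+1$. Put $\beta_j=|w_j|t_j$. Then $\beta_1\le3$, and
\[
\beta_j\le6\min\big(\omega^2/\Omega_{j-1}^2,\;1/t_j\big),\qquad j\ge2 .
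\]
By \eqref{eq:growth}, summing geometric series on either side of $\omega$ gives
\[
\sum_{j\ge2}\beta_j\le21,\qquad\max(1,1/\omega)\sum_{j\ge2}\beta_j\Omega_{j-1}\le16\omega .
\]
The first sum gives $\|F\|\le3h+168$. Since $\sum_jw_j=1$, we have $E=\sum_jw_jE_j$. The second sum and \eqref{eq:growth} then give $\|E\|\le(81+640)\omega$. In particular $E(0)=0$, so $E/s$ is stable and has norm at most $10^3$.
\end{pf}

\begin{lem}\label{lem:poisson}
Let $T$ be stable with $\|T\|_\infty\le1$. Suppose that $\|T(2x+\ii\omega_*)\|\ge e^{-\Phi}$, where $0<x\le1$, $\omega_*\ge0$ and $\Phi>0$. Let $\varepsilon>0$ and $\Omega\ge\max(1,\omega_*)$. Then there is an $\omega$ with
\[
\Omega\le\omega\le\Omega\,e^{7\Phi/(x\varepsilon)},\qquad\|T(x+\ii\omega)\|\ge e^{-\varepsilon\omega} .
\]
\end{lem}

\begin{pf}
Let $f(s)=u^*T(s)v$, where $u,v$ are unit vectors attaining the norm of $T(2x+\ii\omega_*)$. Then $f$ is analytic and $|f|\le1$ on $\RE s\ge x$. The Poisson inequality for this half plane gives
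\[
\Phi\ge\frac1\pi\int_{-\infty}^\infty\frac{-x\ln|f(x+\ii\omega)|}{x^2+(\omega-\omega_*)^2}\,d\omega .
\]
The integrand is nonnegative. If the conclusion failed, it would exceed $x\varepsilon/(2\omega)$ throughout the stated interval. The right-hand side would then be at least $7\Phi/(2\pi)>\Phi$.
\end{pf}

\begin{thebibliography}{99}

\bibitem[Bamieh et al.(2002)]{BPD02}
B. Bamieh, F. Paganini and M. Dahleh. Distributed control of spatially invariant systems. \emph{IEEE Trans. Automatic Control}, 47(7), 2002.

\bibitem[Bamieh et al.(2012)]{Bam12}
B. Bamieh, M. Jovanovi\'c, P. Mitra and S. Patterson. Coherence in large-scale networks: Dimension-dependent limitations of local feedback. \emph{IEEE Trans. Automatic Control}, 57(9), 2012.

\bibitem[Bergeling et al.(2019)]{BPR19}
C. Bergeling, R. Pates and A. Rantzer. On closed-form H-infinity optimal control and large-scale systems. arXiv:1903.06444, 2019.

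\bibitem[Bode(1945)]{Bode45}
H. W. Bode. \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.

\bibitem[D'Andrea and Dullerud(2003)]{DD03}
R. D'Andrea and G. Dullerud. Distributed control design for spatially interconnected systems. \emph{IEEE Trans. Automatic Control}, 48(9), 2003.

\bibitem[Dewilde and van der Veen(1998)]{DV98}
P. Dewilde and A.-J. van der Veen. \emph{Time-Varying Systems and Computations}. Kluwer, 1998.

\bibitem[Langbort et al.(2004)]{LCD04}
C. Langbort, R. Chandra and R. D'Andrea. Distributed control design for systems interconnected over an arbitrary graph. \emph{IEEE Trans. Automatic Control}, 49(9), 2004.

\bibitem[Lidstr\"om and Rantzer(2016)]{LR16}
C. Lidstr\"om and A. Rantzer. Optimal H-infinity state feedback for systems with symmetric and Hurwitz state matrix. \emph{American Control Conference}, 2016. arXiv:1510.00070.

\bibitem[Middleton and Braslavsky(2010)]{MB10}
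R. Middleton and J. Braslavsky. String instability in classes of linear time invariant formation control with limited communication range. \emph{IEEE Trans. Automatic Control}, 55(7), 2010.

\bibitem[Oustaloup et al.(2000)]{Ous00}
A. Oustaloup, F. Levron, B. Mathieu and F. Nanot. Frequency-band complex noninteger differentiator: Characterization and synthesis. \emph{IEEE Trans. Circuits and Systems I}, 47(1), 2000.

\bibitem[Paley and Wiener(1934)]{PW34}
R. Paley and N. Wiener. \emph{Fourier Transforms in the Complex Domain}. American Mathematical Society, 1934.

\bibitem[Pates(2022)]{P22}
R. Pates. Passive and reciprocal networks: From simple models to simple optimal controllers. arXiv:2201.12228, 2022.

\bibitem[Pates(2024)]{P24}
R. Pates. Exploiting heterogeneity in the decentralised control of platoons. arXiv:2406.07271, 2024.

\bibitem[Pates and Yamamoto(2018)]{PY18}
R. Pates and K. Yamamoto. Sensitivity function trade-offs for networks with a string topology. arXiv:1809.07230, 2018.

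\bibitem[Rantzer et al.(2017)]{RLP17}
A. Rantzer, C. Lidstr\"om and R. Pates. Structure preserving H-infinity optimal PI control. \emph{IFAC World Congress}, 2017. arXiv:1612.07824.

\bibitem[Rice and Verhaegen(2009)]{RV09}
J. Rice and M. Verhaegen. Distributed control: A sequentially semi-separable approach for spatially heterogeneous linear systems. \emph{IEEE Trans. Automatic Control}, 54(6), 2009.

\bibitem[Seiler et al.(2004)]{Seiler04}
P. Seiler, A. Pant and K. Hedrick. Disturbance propagation in vehicle strings. \emph{IEEE Trans. Automatic Control}, 49(10), 2004.

\bibitem[Shin et al.(2022)]{Shin22}
S. Shin, Y. Lin, G. Qu, A. Wierman and M. Anitescu. Near-optimal distributed linear-quadratic regulator for networked systems. arXiv:2204.05551, 2022.

\bibitem[Tegling et al.(2017)]{Teg17}
E. Tegling, P. Mitra, H. Sandberg and B. Bamieh. On fundamental limitations of dynamic feedback control in regular large-scale networks. arXiv:1710.02880, 2017.

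\end{thebibliography}
\end{document}
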